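# A short coupling proof of the bias and variance bounds for model-free Monte Carlo policy evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the bias and variance bounds of Fonteneau, Murphy, Wehenkel and Ernst for their model-free Monte Carlo estimator. The assumptions are theirs: a finite horizon, a bounded state-action space, Lipschitz dynamics, reward and policy, a return of finite variance, and transitions generated at fixed state-action pairs with i.i.d. disturbances. We replay the disturbances of the selected transitions on the true system. This produces an ordinary Monte Carlo estimator, and one scalar recursion bounds its distance to the model-free one. No value function is needed. The bias bound is recovered with the same constant, and the variance bound becomes two-sided and loses a factor 2 in its error term.

**Keywords:** reinforcement learning, off-policy evaluation, Monte Carlo estimation, coupling

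## 1 Introduction

The expected return of a control policy is easy to estimate when the system can be simulated: one runs the policy several times and averages. When only recorded transitions are available, the model-free Monte Carlo (MFMC) estimator of Fonteneau et al. (2010) chains them into "broken trajectories" and averages over those instead. The main result of that paper bounds the bias and the variance of this estimator for Lipschitz systems, in terms of the sparsity of the sample.

We prove both bounds, under the original assumptions, from two observations. First, the algorithm selects each transition before looking at its outcome, so the disturbances it collects are i.i.d. Second, a true trajectory driven by these same disturbances stays close to the broken one. The MFMC estimator is therefore a Monte Carlo (MC) estimator plus a bounded error, and such an error moves neither the mean nor the standard deviation by more than its bound.

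Section 2 compares this argument with earlier ones. Section 3 fixes the setting, Section 4 describes the estimator and states the theorems, and Section 5 gives an example with equality. The complete proofs are in the Appendix.

## 2 Related Work

The closest work is the proof of Fonteneau et al. (2010). It introduces state-action value functions for each fixed disturbance sequence and computes their Lipschitz constants by backward induction (their Lemma A.1). A second iteration gives upper and lower envelopes for the true return (Lemma A.2), whose width is then bounded (Lemma A.3). The variance is handled by applying a further lemma on sums of random variables twice (Lemma B.1). The approach is developed further by Fonteneau et al. (2013). McGregor et al. (2017) restate the bounds and extend them to exogenous variables by appealing to the same proof. We know of no other proof of these bounds.

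The idea of comparing with the true return under the selected disturbances belongs to the original paper, and its Lemmas A.2 and A.3 imply our Lemma A.2. Our simplification is to compare the two trajectories directly, which removes the value functions, the backward induction and the envelopes. We also prove that the selected disturbances are i.i.d. The original paper infers this from the distinctness of the selected indices, but these indices are random, so an argument is needed.

The tools are classical. Forward propagation of errors is the discrete Gronwall argument. Gottesman et al. (2019, Lemma 1 and Theorem 1), building on Asadi et al. (2018), use it for a relative of MFMC in deterministic systems. The independence lemma is a form of optional skipping (Doob (1936); see also Simons et al. (2002)), also known as the principle of deferred decisions. The same principle underlies the queue-based evaluator of Mandel et al. (2016). Counterfactual paths driven by common noise also appear in Giegrich et al. (2023), who prove consistency of a different nearest-neighbor estimator. Our proofs do not rely on any result from these papers.

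## 3 Problem statement

Let $\mathcal X$ and $\mathcal U$ be bounded subsets of normed spaces, and let $\mathcal W$ carry a probability distribution $p_{\mathcal W}$. Fix measurable maps $f:\mathcal X\times\mathcal U\times\mathcal W\to\mathcal X$ (the dynamics) and $\rho:\mathcal X\times\mathcal U\times\mathcal W\to\mathbb R$ (the reward), a horizon $T\ge1$, a policy $h:\{0,\dots,T-1\}\times\mathcal X\to\mathcal U$ and an initial state $x_0$.

A disturbance sequence $(w_0,\dots,w_{T-1})$ determines a trajectory and its return:

$$x_{t+1}=f(x_t,h(t,x_t),w_t),\qquad R^h(w_0,\dots,w_{T-1})=\sum_{t=0}^{T-1}\rho(x_t,h(t,x_t),w_t).\tag{1}$$

When the $w_t$ are i.i.d. with law $p_{\mathcal W}$, we write $J^h(x_0)$ for the mean of $R^h$ and $\sigma^2$ for its variance, which is assumed finite.

The goal is to estimate $J^h(x_0)$ from $n$ transitions $(x^l,u^l,r^l,y^l)$. The pairs $\mathcal P_n=[(x^l,u^l)]_{l=1}^n$ are fixed and arbitrary, and

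$$r^l=\rho(x^l,u^l,w^l),\qquad y^l=f(x^l,u^l,w^l),$$

where the unobserved $w^1,\dots,w^n$ are i.i.d. with law $p_{\mathcal W}$. As in the original analysis, the bias and the variance refer to the randomness of $w^1,\dots,w^n$.

## 4 The model-free Monte Carlo estimator of $J^h(x_0)$

### 4.1 Model-based MC estimator

Given $pT$ i.i.d. disturbances $\xi^i_t$ with law $p_{\mathcal W}$, the MC estimator is

$$M=\frac1p\sum_{i=1}^pR^h(\xi^i_0,\dots,\xi^i_{T-1}).\tag{2}$$

It averages $p$ independent copies of the return, so its mean is $J^h(x_0)$ and its variance is $\sigma^2/p$.

### 4.2 Model-free MC estimator

Assume $pT\le n$, and let $\Delta((x,u),(x',u'))=\|x-x'\|+\|u-u'\|$. The algorithm builds $p$ broken trajectories, one after the other.

> For $i=1,\dots,p$, set $z^i_0=x_0$, and for $t=0,\dots,T-1$:
>
> 1. Among the indices not selected at any earlier step, let $l^i_t$ be the one whose pair $(x^l,u^l)$ is $\Delta$-nearest to $(z^i_t,h(t,z^i_t))$. Ties go to the lowest index.
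> 2. Set $z^i_{t+1}=y^{l^i_t}$.

The MFMC estimator is

$$\mathfrak M=\frac1p\sum_{i=1}^p\sum_{t=0}^{T-1}r^{l^i_t}.$$

### 4.3 Analysis of the MFMC estimator

**Lipschitz continuity.** We assume that there are finite constants $L_f,L_\rho,L_h$ such that, for all values of the arguments,

$$\begin{aligned}
\|f(x,u,w)-f(x',u',w)\|&\le L_f\,\Delta((x,u),(x',u')),\\
|\rho(x,u,w)-\rho(x',u',w)|&\le L_\rho\,\Delta((x,u),(x',u')),\\
\|h(t,x)-h(t,x')\|&\le L_h\|x-x'\|.
\end{aligned}$$

**Sparsity of the sample.** The $k$-sparsity $\alpha_k(\mathcal P_n)$ is the supremum, over $(x,u)\in\mathcal X\times\mathcal U$, of the $\Delta$-distance from $(x,u)$ to its $k$-th nearest neighbor in $\mathcal P_n$, counted with multiplicity.

**Bias of the MFMC estimator.** The first statement is Theorem 4.1 of Fonteneau et al. (2010). We prove it in Appendix A.

**Theorem 4.1 (Bias).** *In the setting of Section 3, with $pT\le n$ and the Lipschitz conditions above,*

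$$\big|\mathbb E[\mathfrak M]-J^h(x_0)\big|\le C\,\alpha_{pT}(\mathcal P_n),\qquad\text{where}\quad C=L_\rho\sum_{t=0}^{T-1}\ \sum_{k=0}^{T-t-1}[L_f(1+L_h)]^k.$$

**Variance of the MFMC estimator.** The second statement is proved in Appendix B.

**Theorem 4.2 (Variance).** *Under the same assumptions,*

$$\Big|\sqrt{\operatorname{Var}[\mathfrak M]}-\frac{\sigma}{\sqrt p}\Big|\le C\,\alpha_{pT}(\mathcal P_n).$$

*In particular,* $\operatorname{Var}[\mathfrak M]\le\big(\sigma/\sqrt p+C\alpha_{pT}(\mathcal P_n)\big)^2$.

This implies Theorem 4.2 of Fonteneau et al. (2010), which is the last inequality with $2C$ in place of $C$.

## 5 Illustration

The following example is not used in the proofs. It shows that neither theorem remains true with $\theta C$ in place of $C$ for an absolute constant $\theta<1$.

**Problem statement.** Let $\mathcal X=[-2^T,2^T]$, $\mathcal U=\{0,b\}$ with $b=2^{T+2}$, $\mathcal W=\{-1,1\}$ and $x_0=0$. The policy plays $b$ at time $0$ and plays $0$ afterwards. With $\Pi$ the projection of $\mathbb R$ onto $\mathcal X$, set

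$$f(x,b,w)=\Pi(2wx),\quad f(x,0,w)=\Pi(2x),\quad \rho(x,b,w)=w(1+x),\quad\rho(x,0,w)=x.$$

The Lipschitz conditions hold with $L_f=2$, $L_\rho=1$ and $L_h=0$. For pairs with different actions, this is because any two values of $f$, or of $\rho$, differ by at most $b$. Thus $C=\sum_{t=0}^{T-1}(2^{t+1}-1)$.

Let $\mathcal P_n$ contain $pT$ copies of each pair $(x,u)$ with $x$ an odd integer. List the pairs by decreasing $|x|$, with $x$ before $-x$ when $x>0$. Then $\alpha_{pT}(\mathcal P_n)=1$.

**Results.** A true trajectory stays at $0$, and its return equals its first disturbance. A broken trajectory whose first disturbance is $w$ selects the state $1$ at time $0$ and the state $w(2^{t+1}-1)$ at each time $t\ge1$. Its return is therefore $w(1+C)$.

If $w=1$ almost surely, the bias is exactly $C$, for every $p$ and $T$. If $w$ is uniform and $p=1$, then $\sigma=1$ and $\sqrt{\operatorname{Var}[\mathfrak M]}=1+C$, so Theorem 4.2 is an equality for every $T$. We make no claim that Theorem 4.2 is sharp for $p>1$.

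## 6 Conclusions

Under the assumptions of Fonteneau et al. (2010), the MFMC estimator lies, for every outcome, within $C\alpha_{pT}(\mathcal P_n)$ of an exact MC estimator. Both of their theorems follow at once from this fact. The proof uses only three properties of the selection rule: it never repeats a transition, it chooses a transition before seeing its outcome, and it chooses within distance $\alpha_{pT}(\mathcal P_n)$ of the requested pair.

# Appendix

## A Proof of Theorem 4.1

Write $\alpha=\alpha_{pT}(\mathcal P_n)$. Let $\xi^i_t=w^{l^i_t}$ be the disturbances of the selected transitions, and define $M$ by (2) with these disturbances.

**Lemma A.1 (Selected disturbances).** *The $pT$ variables $\xi^i_t$ are i.i.d. with law $p_{\mathcal W}$.*

**Proof of Lemma A.1.** Relabel them $\xi_1,\dots,\xi_{pT}$ in order of selection, and fix $k\le pT$ and measurable sets $B_1,\dots,B_k$. Partition the event $A=\{\xi_1\in B_1,\dots,\xi_{k-1}\in B_{k-1}\}$ into events $A_j$, according to the list $j=(j_1,\dots,j_k)$ of the first $k$ selected indices, which are distinct.

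Each selection uses only the fixed pairs $\mathcal P_n$ and the transitions already selected. So whether $A_j$ occurs is determined by $w^{j_1},\dots,w^{j_{k-1}}$, and $A_j$ is independent of $w^{j_k}$. Hence

$$\mathbb P(A,\ \xi_k\in B_k)=\sum_j\mathbb P(A_j,\ w^{j_k}\in B_k)=\mathbb P(A)\,p_{\mathcal W}(B_k).$$

Induction on $k$ gives the claim. ∎

**Lemma A.2 (Distance between the estimators).** *For every outcome, $|\mathfrak M-M|\le C\alpha$.*

**Proof of Lemma A.2.** Fix $i$ and omit it from the notation. Let $(x_t)$ be the true trajectory (1) driven by $\xi_0,\dots,\xi_{T-1}$. Write $a_t=(x_t,h(t,x_t))$ for the true pair, $s_t=(x^{l_t},u^{l_t})$ for the selected pair, and $d_t=\Delta(s_t,a_t)$.

Fewer than $pT$ indices have been used before any selection, so one of the $pT$ nearest neighbors of $(z_t,h(t,z_t))$ is still available. Thus $s_t$ is within $\alpha$ of $(z_t,h(t,z_t))$. Since $z_0=x_0$, we have $d_0\le\alpha$. Since $z_{t+1}=f(s_t,\xi_t)$ and $x_{t+1}=f(a_t,\xi_t)$ share the same disturbance, the triangle inequality gives, for $t<T-1$,

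$$d_{t+1}\le\alpha+(1+L_h)\|z_{t+1}-x_{t+1}\|\le\alpha+L_f(1+L_h)\,d_t.$$

So $d_t\le\alpha\sum_{k=0}^t[L_f(1+L_h)]^k$, and

$$\Big|\sum_{t=0}^{T-1}r^{l_t}-R^h(\xi_0,\dots,\xi_{T-1})\Big|\le\sum_{t=0}^{T-1}|\rho(s_t,\xi_t)-\rho(a_t,\xi_t)|\le L_\rho\sum_{t=0}^{T-1}d_t\le C\alpha,$$

where the last step reindexes $t\mapsto T-1-t$. Averaging over $i$ proves the lemma. ∎

**Proof of Theorem 4.1.** By Lemma A.1, $M$ is an MC estimator, so $\mathbb E[M]=J^h(x_0)$. By Lemma A.2,

$$|\mathbb E[\mathfrak M]-J^h(x_0)|=|\mathbb E[\mathfrak M-M]|\le C\alpha.\qquad∎$$

## B Proof of Theorem 4.2

By Lemma A.1, $\operatorname{Var}[M]=\sigma^2/p$. By Lemma A.2, $\mathfrak M$ is then square integrable too. The standard deviation $\sqrt{\operatorname{Var}[Z]}=\|Z-\mathbb E Z\|_{L^2}$ satisfies the triangle inequality, so

$$\Big|\sqrt{\operatorname{Var}[\mathfrak M]}-\frac\sigma{\sqrt p}\Big|\le\sqrt{\operatorname{Var}[\mathfrak M-M]}\le\|\mathfrak M-M\|_{L^2}\le C\alpha.\qquad∎$$
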